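\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dn}{\mathbf{d}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\ad}{ad}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Extrapolation by Artificial Neural Networks\\ with Unknown Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper proves that an artificial neural network (ANN) with a learned continuous symmetry extrapolates a symmetric target correctly, even when the learned symmetry is not the true one. Let two functions be generalized homogeneous, each with its own unknown dilation and degree from a compact class. Then their $L^p$ distance on any compact subset of $\R^n\setminus\{\zero\}$ is at most a constant times their distance on a thin shell around the unit sphere. The constant does not depend on the functions, which may even be discontinuous, and the dilation need not be identifiable. The inequality holds for every analytic family of symmetries with a compact finite-dimensional parameter set, provided that the orbits meet the training set. This covers nonlinear dilations and unknown matrix Lie groups. For linear dilations, the optimal growth of the error at zero and at infinity is found up to a logarithmic factor. The results are applied to the homogenization of a trained ANN, to learning from noisy samples, and to stability analysis.
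\end{abstract}

\section{Introduction}

\subsection{State of the art}
Universal approximation theorems \cite{Leshno} say nothing about an ANN outside the region where it was fitted. A known symmetry removes this limitation, because it carries the error estimate along its orbits (see, e.g., \cite{Wang}). Polyakov \cite{Pol23} used this principle for functions satisfying $h(e^{sG}x)=e^{\nu s}h(x)$. He constructed homogeneous ANNs that approximate such functions on $\R^n\setminus\{\zero\}$ from data near the unit sphere, when $G$ and $\nu$ are known.

The second half of \cite{Pol23} treats an unknown dilation. A generator is fitted by least squares, and the ANN is extended by means of the fitted dilation. The experiments are encouraging, but the theory shows only that the least-squares cost tends to zero \cite[Theorem 4]{Pol23}. No estimate of the extrapolation error is given, and the identification of $G$ is shown to be ill-posed. This leaves open whether local data determine a homogeneous function when its dilation is unknown, and whether they do so stably.

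The same question arises for other methods that learn a symmetry from data \cite{Benton}, \cite{Otto}, \cite{Shaw}, \cite{Karjol}, where non-uniqueness of the symmetry is a recognized obstacle \cite{Port}. The closest statistical result is due to Christie and Aston \cite{CA}. They show that regression can adapt to an unknown subgroup of a given Lie group, but their risk is measured where the data lie. Estimates outside the training region are available for polynomials \cite{KZZ} and holomorphic functions \cite{ABW}, and they rely on the rigidity of these functions. A homogeneous function, in contrast, is arbitrary on the unit sphere. We know of no earlier result that bounds the extrapolation error by the training error for arbitrary symmetric functions with an unknown continuous symmetry.

There are two classical precedents for bare uniqueness. Periodic functions with different periods coincide if they agree on a long enough interval \cite{FW}. For dilations transversal to a common family of spheres, uniqueness can also be approached through the microlocal Holmgren theorem \cite[Sections 8.5, 8.6]{Hor83}, which does not provide a linear error estimate.

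Our tools come from geometric control theory and sub-Riemannian analysis. The study of orbits through analyticity and finite generation goes back to Hermann \cite{Hermann}, Nagano \cite{Nagano} and Lobry \cite{Lobry}, and Lemma \ref{lem:module} is a variant of their results. Quantitative versions are due to Street \cite{Street} and to Montanari and Morbidelli \cite{MM}. The case $p=\infty$ of Lemma \ref{lem:local} is closely related to the ball-box theorem of \cite{MM}. Averaging over flows of generators is an idea found in \cite{Hor67}, and similar families of flows appear in \cite{AS}.

\subsection{Basic idea of extrapolation without identification}
One might try to estimate $G$ first and then bound the effect of the estimation error. This cannot give a uniform result. The function $|x|^2$ on $\R^2$ is homogeneous with respect to a whole family of spiral dilations \cite{Pol23}, so the identification is arbitrarily ill-conditioned for nearby functions. Moreover, if $h$ is rough, a small error in $G$ may change its values substantially.

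These two difficulties compensate each other. Consider the functions
\[
u(t,x)=f(x),\qquad v(t,x)=\tilde f(x-P(t)),\qquad (t,x)\in\R^2,
\]
where $f,\tilde f$ are arbitrary and $P\ne0$ is an unknown polynomial of bounded degree with $P(0)=0$. They are constant along $\partial_t$ and $\partial_t+P'(t)\partial_x$, respectively. Assume that $|u-v|\le\epsilon$ for $|t|\le1$, and put $b=\max_{|t|\le1}|P(t)|$. Then $f$ varies by at most $2\epsilon$ on every interval of length $b$. For $|t|\le R$ we have $|P(t)|\le Cb$, where the integer $C$ depends only on $R$ and the degree. Hence
\[
|u-v|\le(2C+1)\epsilon\qquad\text{for }|t|\le R .
\]
The mismatch $b$ between the two symmetries has disappeared from the estimate. A large mismatch is possible only when the target is insensitive to it.

In general, the two flows generate new directions through their Lie brackets, and the number of these directions varies with the point and with the parameters. The proof has to be uniform across all such degenerations.

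\subsection{Contributions}
The paper has two main results.
\begin{itemize}
\item An extrapolation theorem is proven (Theorem \ref{thm:main}). Suppose that the symmetries of a target $u$ and of a model $v$ belong to analytic families with compact parameter sets, and that all their orbits meet an open training set $\Omega$. Then
\[
\|u-v\|_{L^p(K)}\le C\|u-v\|_{L^p(\Omega)}
\]
for every compact $K$ in the domain, where $C$ is independent of $u$, $v$ and their symmetry parameters. For linear dilations, a training set is therefore sufficient when the dilation is unknown if and only if it is sufficient when the dilation is known (Theorem \ref{thm:hom}).
\item For linear dilations, the worst-case amplification of the error at distance $R$ from the origin is determined up to a power of $\ln R$ (Theorem \ref{thm:sharp}). If the weights lie in $[\alpha,\beta]$, not knowing the dilation has the same effect as shifting the homogeneity degree by $\pm(\beta-\alpha)$.
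\end{itemize}
As consequences, every homogeneous ANN that fits the data is a minimax optimal extrapolator up to a constant factor, least-squares homogenization in the manner of \cite{Pol23} has a global error bound linear in $\epsilon$, and the optimal statistical rate is attained outside the support of the data.

\subsection{Structure of the paper}
Section 2 contains the definitions and two lemmas on analytic vector fields. The extrapolation theorem is proven in Section 3. Section 4 gives the sharp estimate for linear dilations and its consequences for ANNs. Section 5 presents three examples.

\subsection{Notation}
$|\cdot|$ is the Euclidean norm and $\|G\|$ is the induced matrix norm; $\R^n_{\zero}=\R^n\setminus\{\zero\}$; $S=\{x\in\R^n:|x|=1\}$. \textit{All functions are assumed to be Borel measurable and locally bounded on their domains.} For $1\le p<\infty$, $\|f\|_{p,K}$ is the norm in $L^p(K)$, and $\|f\|_{\infty,K}=\sup_K|f|$. Analytic means real analytic. For a vector field $V$, $e^{tV}$ is its local flow and $Vf$ is the derivative of $f$ along $V$. The pull-back of $V$ by a local diffeomorphism $w$ is $w^*V=(Dw)^{-1}(V\circ w)$, so that
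\begin{equation}\label{eq:conj}
e^{t\,w^*V}=w^{-1}\circ e^{tV}\circ w .
\end{equation}
The value of a constant $C$ may change from line to line.

\section{Generalized Homogeneity and Analytic Symmetries}

\subsection{Linear dilations and homogeneous ANNs}
A linear dilation is a group $\dn(s)=e^{sG}$, $s\in\R$, whose generator $G\in\R^{n\times n}$ is anti-Hurwitz, i.e., its eigenvalues have positive real parts \cite{Pol20}. A function $h:\R^n_{\zero}\to\R$ is \textit{homogeneous with parameters} $(G,\nu)$ if $h(\dn(s)x)=e^{\nu s}h(x)$ for all $s$ and $x$. A homogeneous norm $\|\cdot\|_{\dn}$ is a positive, even, continuous function on $\R^n_{\zero}$ that is homogeneous with parameters $(G,1)$. If $G+G^\top\succ0$, the \textit{canonical} homogeneous norm is defined by $|\dn(-\ln\|x\|_{\dn})x|=1$.

Fix a continuous non-polynomial activation $\sigma$. A conventional ANN is a finite sum $g(x)=\sum_i c_i\sigma(a_i^\top x+b_i)$. A \textit{homogeneous ANN} with parameters $(G,\nu)$ is a function
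\begin{equation}\label{eq:hann}
x\mapsto\|x\|_{\dn}^{\nu}\,g\big(\dn(-\ln\|x\|_{\dn})x\big).
\end{equation}
It is homogeneous with these parameters.

\begin{theorem}[{\cite[Theorem 3]{Pol23}}]\label{thm:uat}
Let $h\in C(\R^n_{\zero},\R)$ be homogeneous with parameters $(G,\nu)$. For each $\epsilon>0$, some homogeneous ANN $\tilde h$ with the same parameters satisfies $|h(x)-\tilde h(x)|\le\epsilon\|x\|_{\dn}^\nu$ on $\R^n_{\zero}$.
\end{theorem}

\subsection{Analytic families of symmetries}
Let $M\subset\R^n$ be open, and let $\Theta\subset\R^d$ be a compact set with an open neighborhood $\Theta'$.

\begin{definition}
An analytic family of symmetries $\X$ is a finite list of vector fields $X_i(x,\theta)\in\R^n$ and matrices $B_i(x,\theta)\in\R^{m\times m}$ that are analytic on $M\times\Theta'$. A function $u:M\to\R^m$ is $\X_\theta$-equivariant if, for every $i$ and every solution of $\dot x=X_i(x,\theta)$ in $M$, the function $y(t)=u(x(t))$ solves $\dot y=B_i(x(t),\theta)y$. If $m=1$ and all $B_i=0$, then $u$ is called $\X_\theta$-invariant.
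\end{definition}

The definition includes the following cases.
\begin{itemize}
\item Homogeneous functions: $X=Gx$, $B=\nu$, $\theta=(G,\nu)$.
\item Homogeneous vector fields, $f(\dn(s)x)=e^{\nu s}\dn(s)f(x)$: here $B=\nu I+G$.
\item Nonlinear dilations \cite{BB}, or other nonlinear symmetries, generated by polynomials of bounded degree or by sigmoid networks of a fixed architecture. The parameter $\theta$ lists the coefficients.
\item Equivariance under an unknown connected matrix group: $X_i=G_ix$, with $G_i$ and constant $B_i$ listed in $\theta$.
\end{itemize}

An $\X_\theta$-\textit{path} is a finite concatenation of arcs of integral curves of the fields $X_i(\cdot,\theta)$, traversed in either direction. The $\X_\theta$-\textit{orbit} of a point consists of all points joined to it by such paths.

Below, $\X$ is the family of the target and $\Y$ is the family of the model. They share the symbol $\theta$, which lists the parameters of both, so the two symmetries may vary independently. The training set is an open set $\Omega\subset M$. Flows, brackets and pull-backs are taken in $x$ for fixed $\theta$.

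\subsection{The module of admissible directions}
Fix $a=(x_0,\theta_0)\in\Omega\times\Theta$. A \textit{word} is a composition
\[
w=e^{t_qV_q}\circ\dots\circ e^{t_1V_1},\qquad q\ge0,
\]
where the $V_i$ are vector fields from $\X\cup\Y$ and the $t_i$ are real constants. The word is \textit{defined at} $a$ if, for $\theta=\theta_0$, the corresponding path from $x_0$ exists in $M$. It is \textit{internal} if this path lies in $\Omega$. Both properties persist under small changes of $x_0$, $\theta_0$ and the $t_i$.

Let $\mathcal O$ be the ring of germs at $a$ of analytic functions of $(x,\theta)$. Let $\M_a\subset\mathcal O^n$ be the $\mathcal O$-module generated by the germs $w^*V$, where $w$ is internal and $V\in\X\cup\Y$. Including $\theta$ among the variables will make the estimates uniform in the symmetry.

\begin{lemma}\label{lem:module}
1) The module $\M_a$ has finitely many generators $W_j=w_j^*V_j$, $j=1,\dots,l$, with $w_j$ internal and $V_j\in\X\cup\Y$.
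2) It contains $w^*V$ for every $V\in\X\cup\Y$ and every word $w$ defined at $a$, internal or not.
3) It is closed under Lie brackets.
\end{lemma}

\begin{proof}
1) The ring $\mathcal O$ is Noetherian and local \cite{Ruiz}. Hence every generating set of a submodule of $\mathcal O^n$ contains a finite generating set.

2) Let $\mathfrak m$ be the maximal ideal. Krull's intersection theorem, applied to $\mathcal O^n/\M_a$, gives $\M_a=\bigcap_k(\M_a+\mathfrak m^k\mathcal O^n)$. Writing $j_kZ$ for the Taylor polynomial of order $k$ at $a$, we obtain
\begin{equation}\label{eq:jets}
Z\in\M_a\quad\Longleftrightarrow\quad j_kZ\in j_k\M_a\ \text{ for all }k .
\end{equation}
Each $j_k\M_a$ is a finite-dimensional real vector space.

Fix the vector fields of the word and let the times $t=(t_1,\dots,t_q)$ vary. The set of $t$ for which $w_t$ is defined at $a$ is open. It is connected, since one can shrink $t_q$ to zero, then $t_{q-1}$, and so on. The map $t\mapsto j_k(w_t^*V)$ is analytic on this set. For small $t$ the word is internal, so the map takes values in $j_k\M_a$. By analytic continuation it does so for all $t$, and \eqref{eq:jets} applies.

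3) By \eqref{eq:conj}, for small $r$ the field $(e^{rW_i})^*W_j$ is the pull-back of $V_j$ by the word $w_j\circ w_i^{-1}\circ e^{rV_i}\circ w_i$. Thus it belongs to $\M_a$. Its derivative at $r=0$ is $[W_i,W_j]$, which belongs to $\M_a$ by \eqref{eq:jets}. The Leibniz rule extends this to any two elements of $\M_a$.
\end{proof}

The next lemma shows that the training error controls the variation of the target in all directions from $\M_a$.

\begin{lemma}\label{lem:local}
Let $1\le p\le\infty$, let $Z_0,\dots,Z_q\in\M_a$, and put $Z_c=\sum_i c_iZ_i$ for $c\in\R^{q+1}$. There exist neighborhoods $U$ of $x_0$ and $T$ of $\theta_0$, a compact $\Omega_0\subset\Omega$ and constants $c_*,C>0$ such that
\[
\|u\circ e^{Z_c}-u\|_{p,U}\le C\|u-v\|_{p,\Omega_0}
\]
for all $\theta\in T$, all $|c|\le c_*$, all $\X_\theta$-invariant $u$ and all $\Y_\theta$-invariant $v$.
\end{lemma}

\begin{proof}
For $r\in\R^l$ put $\Phi_r=e^{r_lW_l}\circ\dots\circ e^{r_1W_1}$. By \eqref{eq:conj}, this is a word with a fixed number of arcs, and it is internal for $r=0$. Choose $\rho>0$ and compact neighborhoods $U_1$ of $x_0$ and $T$ of $\theta_0$ such that, for $|r|\le\rho$, $x\in U_1$ and $\theta\in T$, the path of $\Phi_r$ from $x$ stays in a compact $\Omega_0\subset\Omega$. We take them small enough for the finitely many identities between germs in Step 2 to hold there.

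\textit{Step 1: variation along internal words.} Put $\varphi=u-v$. Along an $\X$-arc the function $u$ is constant. Along a $\Y$-arc its increment equals the increment of $\varphi$. Hence
\[
|u(\Phi_rx)-u(x)|\le2\sum_i|\varphi(\Phi_r^ix)|,
\]
where the $\Phi_r^i$ are the initial segments of the word, including the empty one. Each $\Phi_r^i$ maps $U_1$ injectively into $\Omega_0$, with Jacobian bounded away from zero uniformly in $r$ and $\theta$. Minkowski's inequality and a change of variables give
\begin{equation}\label{eq:F}
\|F\|_{p,U_1}\le C\|\varphi\|_{p,\Omega_0},\qquad F(x):=\int_{|r|\le\rho}|u(\Phi_rx)-u(x)|\,dr .
\end{equation}

\textit{Step 2: derivatives in $x$ become derivatives in $r$.} By Lemma \ref{lem:module}, $[W_i,W_j]=\sum_k\gamma_{ij}^kW_k$ near $a$, with analytic coefficients. For fixed $i$, the fields $P_j(t)=(e^{tW_i})^*W_j$ satisfy
\[
\dot P_j=\sum_k(\gamma_{ij}^k\circ e^{tW_i})P_k,\qquad P_j(0)=W_j .
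\]
At each $(x,\theta)$ this is a linear differential system. Its fundamental matrix expresses $P_j(t)$ as a combination of the $W_k$ with smooth coefficients. Applying this repeatedly, we get
\[
\widetilde W_j:=(e^{r_{j-1}W_{j-1}}\circ\dots\circ e^{r_1W_1})^*W_j=\sum_kb_{jk}(r,x,\theta)W_k,
\]
where the smooth matrix $(b_{jk})$ is the identity at $r=0$. It is therefore invertible for $|r|\le\rho$ if $\rho$ is small. For smooth $f$, the chain rule gives $\partial_{r_j}(f\circ\Phi_r)=\widetilde W_j(f\circ\Phi_r)$. Each $Z_i$ is a combination of the $W_k$. Consequently, there are smooth functions $a_{ij}$, independent of $f$, such that
\begin{equation}\label{eq:trade}
Z_i(f\circ\Phi_r)=\sum_ja_{ij}(r,x,\theta)\,\partial_{r_j}(f\circ\Phi_r-f).
\end{equation}

\textit{Step 3: averaging.} For a kernel $\kappa(r,x,\theta)$ put
\[
I_\kappa f(x)=\int_{|r|\le\rho}\kappa(r,x,\theta)\big(f(\Phi_rx)-f(x)\big)\,dr .
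\]
Take a smooth $\psi(r)$ with compact support in $\{|r|<\rho\}$ and integral one. Then $f+I_\psi f=\int\psi(r)\,f\circ\Phi_r\,dr$. By \eqref{eq:trade} and integration by parts in $r$,
\[
Z_c(f+I_\psi f)=I_{\kappa_c}f,\qquad\kappa_c=-\sum_{i,j}c_i\,\partial_{r_j}(\psi a_{ij}).
\]
Choose $U$ and $c_*$ so that $e^{\tau Z_c}U\subset U_1$ for $0\le\tau\le1$, $|c|\le c_*$ and $\theta\in T$. Integration along the flow yields, for $x\in U$,
\begin{equation}\label{eq:repr}
f(e^{Z_c}x)-f(x)=I_\psi f(x)-I_\psi f(e^{Z_c}x)+\int_0^1I_{\kappa_c}f(e^{\tau Z_c}x)\,d\tau .
\end{equation}
For fixed $x,\theta,c$, each side is the integral of $f$ against a finite signed measure with compact support. The two measures agree on smooth functions, so they are equal. Thus \eqref{eq:repr} holds for every locally bounded Borel function, and in particular for $u$.

The kernels are uniformly bounded, so $|I_\psi u|+|I_{\kappa_c}u|\le CF$. The maps $e^{\tau Z_c}$ are injective, with Jacobians bounded away from zero. Taking norms in \eqref{eq:repr} and using \eqref{eq:F} completes the proof.
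\end{proof}

\section{Extrapolation with Unknown Symmetry}

\subsection{Extrapolation theorem}
Let $D_\theta$ be the set of points whose $\X_\theta$-orbit and $\Y_\theta$-orbit both meet $\Omega$. Let $E_\theta$ be the set of points joined to $\Omega$ by an $(\X\cup\Y)_\theta$-path lying in $D_\theta$. In the main case of interest $\Omega$ meets every orbit, and then $E_\theta=M$.

\begin{theorem}[Extrapolation theorem]\label{thm:main}
Let $\X,\Y$ be analytic families of symmetries with a compact parameter set $\Theta$. Let $\Omega\subset M$ be open, let $1\le p\le\infty$, and let $K\subset\bigcap_{\theta\in\Theta}E_\theta$ be compact. Then there exist $C>0$ and a compact $\Omega_0\subset\Omega$ such that
\begin{equation}\label{eq:main}
\|u-v\|_{p,K}\le C\|u-v\|_{p,\Omega_0}
\end{equation}
for all $\theta\in\Theta$, all $\X_\theta$-equivariant $u:M\to\R^m$ and all $\Y_\theta$-equivariant $v:M\to\R^m$.
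\end{theorem}

\begin{proof}
\textit{Step 1: reduction to invariant functions.} Lift each pair $(X_i,B_i)$ to the field $(X_i,-B_i^\top\xi)$ on $M\times\R^m$, and do the same for $\Y$. The functions $\xi^\top u(x)$ and $\xi^\top v(x)$ are invariant for the lifted families. The equation for $\xi$ is linear, so every path lifts through every point above it. Hence, for the training set $\Omega\times\R^m$, the set $E_\theta$ becomes $E_\theta\times\R^m$.

If $\mathcal B\subset\R^m$ is a closed ball centered at zero, then $\|\xi^\top f\|_{p,A\times\mathcal B}$ is a constant multiple of $\|f\|_{p,A}$, with a constant independent of $f$ and $A$. Every compact subset of $\Omega\times\R^m$ lies in some $\Omega_0\times\mathcal B$. It therefore suffices to treat invariant $u$ and $v$.

Put $\varphi=u-v$ and fix $\theta_0\in\Theta$. We call a quantity \textit{controlled} if it is at most $C\|\varphi\|_{p,\Omega_0}$ for all $\theta$ in some neighborhood of $\theta_0$ and all corresponding pairs $u,v$, with a fixed $C$ and a fixed compact $\Omega_0\subset\Omega$.

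\textit{Step 2: transport of the local estimate.} Let $y\in D_{\theta_0}$ and $V\in\X\cup\Y$. We claim that there are an open neighborhood $U_y$ of $y$ and $c_*>0$ such that
\begin{equation}\label{eq:transport}
\sup_{|\tau|\le c_*}\|\varphi\circ e^{\tau V}-\varphi\|_{p,U_y}\quad\text{is controlled.}
\end{equation}
The roles of $(u,\X)$ and $(v,\Y)$ are symmetric, so assume $V\in\Y$. Then $\varphi\circ e^{\tau V}-\varphi=u\circ e^{\tau V}-u$.

Since $y\in D_{\theta_0}$, there are $x_0\in\Omega$ and a word $w$ in the fields of $\X$ alone with $w(x_0)=y$ for $\theta=\theta_0$. By Lemma \ref{lem:module}, the field $Z=w^*V$ belongs to $\M_{(x_0,\theta_0)}$. From $u\circ w=u$ and \eqref{eq:conj} we get, near $(x_0,\theta_0)$ and for small $\tau$,
\[
(u\circ e^{\tau V}-u)\circ w=u\circ e^{\tau Z}-u .
\]
By Lemma \ref{lem:local}, the norm of the right-hand side on a small neighborhood $U$ of $x_0$ is controlled, uniformly in $\tau$. For $\theta$ near $\theta_0$, the set $w(U)$ contains a fixed neighborhood $U_y$ of $y$, and the Jacobian of $w$ is bounded on $U$. A change of variables gives \eqref{eq:transport}.

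\textit{Step 3: propagation.} Call a point \textit{good} if $\|\varphi\|_{p,U}$ is controlled for some neighborhood $U$ of it. All points of $\Omega$ are good.

Let $x(t)$ be an arc in $D_{\theta_0}$ of an integral curve of $V(\cdot,\theta_0)$, where $V\in\X\cup\Y$. Fix $t$ and apply \eqref{eq:transport} at $y=x(t)$. Let $t_1,t_2$ be so close to $t$ that $x(t_1),x(t_2)\in U_y$ and $|\tau|\le c_*$, where $\tau=t_1-t_2$. Suppose that $x(t_1)$ is good, with neighborhood $U_1$. A small neighborhood $U_2\subset U_y$ of $x(t_2)$ satisfies $e^{\tau V}U_2\subset U_1$ for all $\theta$ near $\theta_0$. Hence
\[
\|\varphi\|_{p,U_2}\le C\|\varphi\|_{p,U_1}+\|\varphi\circ e^{\tau V}-\varphi\|_{p,U_y},
\]
and $x(t_2)$ is good. Thus goodness is locally constant along the arc, and therefore constant. It follows that every point of $E_{\theta_0}$ is good.

We have obtained an estimate near each point of the compact set $K\times\Theta$. A finite subcover gives \eqref{eq:main}.
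\end{proof}

\textit{Only the symmetries are required to be analytic.} The theorem puts no restriction on the architecture, the size or the training of the model $v$ beyond its equivariance.

\subsection{Homogeneous extrapolation theorem}

\begin{theorem}\label{thm:hom}
Let $\Xi$ be a compact set of pairs $(G,\nu)$ with $G$ anti-Hurwitz, and let $\Omega\subset\R^n_{\zero}$ be open. The following claims are equivalent:
\begin{itemize}
\item[1)] $\Omega$ meets every orbit in $\R^n_{\zero}$ of every dilation from $\Xi$;
\item[2)] two homogeneous functions with the same parameters from $\Xi$ coincide whenever they agree on $\Omega$;
\item[3)] for each $p\in[1,\infty]$ and each compact $K\subset\R^n_{\zero}$ there is $C$ such that
\[
\|h-\tilde h\|_{p,K}\le C\|h-\tilde h\|_{p,\Omega}
\]
for all homogeneous $h,\tilde h$ with arbitrary parameters $(G,\nu),(\tilde G,\tilde\nu)\in\Xi$.
\end{itemize}
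All three claims hold if $S\subset\Omega$.
\end{theorem}

\begin{proof}
1)$\Rightarrow$3) is Theorem \ref{thm:main} with $M=\R^n_{\zero}$ and $\Theta=\Xi\times\Xi$. For 3)$\Rightarrow$2) take $p=\infty$. For 2)$\Rightarrow$1), suppose that the orbit of $x$ misses $\Omega$. The map $s\mapsto\dn(s)x$ is injective and proper as a map into $\R^n_{\zero}$. So the function equal to $e^{\nu s}$ at $\dn(s)x$ and to zero off this orbit is Borel, locally bounded and homogeneous. It vanishes on $\Omega$, contrary to 2). Finally, each orbit runs from $\zero$ to infinity and hence meets $S$.
\end{proof}

The last observation also applies to nonlinear dilations. Thus 3) holds for every analytic family of nonlinear dilations with a compact parameter set when $S\subset\Omega$.

Neither analyticity nor the finite number of parameters can simply be dropped. Let $\Omega=\{1/2<|x|<2\}$, $h(x)=|x|$ and $\tilde h(x)=\chi(|x|)$, where $\chi$ is an increasing diffeomorphism of $(0,\infty)$. Then $\tilde h$ has degree one for the dilation generated by
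\[
Y(x)=\frac{\chi(|x|)}{\chi'(|x|)}\,\frac{x}{|x|}.
\]
If $\chi$ is $C^\infty$ and equals the identity on $(0,2]$ but not everywhere, then $h=\tilde h$ on $\Omega$ and $h\ne\tilde h$. If $\chi(\rho)=\rho+(\rho/3)^k$, $k\ge1$, then $Y$ is analytic and $|Y(x)|\le|x|$. The error is at most $(2/3)^k$ on $\Omega$ and equals one for $|x|=3$, so no constant serves all $k$.

\section{Data-Driven Homogeneous ANNs}

\subsection{Sharp growth of the extrapolation error}
In this section $n\ge2$ and
\[
\Omega=\{x\in\R^n:1-\delta<|x|<1+\delta\},\qquad 0<\delta<1 .
\]
Given $0<\alpha\le\beta<L$ and $\nu_-\le\nu_+$, consider the compact class
\[
\Xi=\{(G,\nu):\ \|G\|\le L,\ \ \operatorname{Re}\operatorname{spec}G\subset[\alpha,\beta],\ \ \nu_-\le\nu\le\nu_+\}.
\]
For $R>0$, let $\Gamma(R)$ be the smallest constant such that
\[
\sup_{|x|=R}|h(x)-\tilde h(x)|\le\Gamma(R)\,\|h-\tilde h\|_{\infty,\Omega}
\]
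for all continuous homogeneous $h,\tilde h$ with parameters in $\Xi$. Put $\Delta=\beta-\alpha$ and
\[
W(R)=\max\big\{R^{\mu/r}:\ \mu\in\{\nu_--\Delta,\ \nu_++\Delta\},\ r\in\{\alpha,\beta\}\big\}.
\]

\begin{theorem}\label{thm:sharp}
There exist $c,C,\gamma>0$, depending only on $n$, $\delta$ and $\Xi$, such that
\[
c\,W(R)\le\Gamma(R)\le C\,W(R)\,(2+|\ln R|)^\gamma,\qquad\forall R>0 .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: matrix estimates.} Let $P$ be a real $N\times N$ matrix of bounded norm. Interpolate $\lambda\mapsto e^{s\lambda}$ at its eigenvalues, counted with multiplicity. Newton's formula and the Hermite--Genocchi formula for divided differences \cite{Higham} give
\begin{equation}\label{eq:interp}
e^{sP}=\sum_{j<N}c_j(s)P^j,\qquad|c_j(s)|\le C(1+|s|)^{N-1}\max_{\lambda\in\operatorname{spec}P}e^{s\operatorname{Re}\lambda},
\end{equation}
with real $c_j(s)$. Apply this to $e^{tG}$ and $e^{-tG}$ for a dilation from $\Xi$. For any $t\in\R$ and $y\ne\zero$ we find $r\in[\alpha,\beta]$ such that
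\begin{equation}\label{eq:rate}
\Big|\ln\frac{|\dn(t)y|}{|y|}-rt\Big|\le C\ln(2+|t|).
\end{equation}

\textit{Step 2: a short arc at an arbitrary scale.} Let $h,\tilde h$ have parameters $(G,\nu),(\tilde G,\tilde\nu)\in\Xi$ and dilations $\dn,\tilde\dn$. Put $\varphi=h-\tilde h$ and $\epsilon=\|\varphi\|_{\infty,\Omega}$. On $\R^n_{\zero}\times\R$, the functions $u=\xi h(x)$ and $v=\xi\tilde h(x)$ are invariant under the linear fields with matrices $X=\diag(G,-\nu)$ and $Y=\diag(\tilde G,-\tilde\nu)$, respectively. They differ by at most $2\epsilon$ on the training set $\Omega\times(0,2)$.

The operator $\ad_X$ acts on the $(n^2+1)$-dimensional space of block diagonal matrices. Its eigenvalues are zero and the differences of eigenvalues of $G$, so their real parts lie in $[-\Delta,\Delta]$. By \eqref{eq:interp},
\[
e^{-sX}Ye^{sX}=\sum_{j=0}^{n^2}c_j(s)\ad_X^jY,\qquad|c_j(s)|\le C\Lambda(s),\quad\Lambda(s):=(1+|s|)^{n^2}e^{\Delta|s|}.
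\]
Up to sign, the linear fields with matrices $\ad_X^jY$ are iterated Lie brackets of our two fields. By Lemma \ref{lem:module} they belong to $\M_a$ for every $a\in(S\times\{1\})\times\Xi^2$. Apply Lemma \ref{lem:local} with $p=\infty$ at each such $a$ and take a finite subcover. We obtain $c_1>0$ such that
\[
\big|u\big(e^{-sX}e^{\tau Y}e^{sX}(z,1)\big)-u(z,1)\big|\le C\epsilon
\]
for all $z\in S$, $s\in\R$ and $|\tau|\le c_1/\Lambda(s)$. With $y=\dn(s)z$, the left-hand side equals $e^{-\nu s}|e^{-\tilde\nu\tau}h(\tilde\dn(\tau)y)-h(y)|$. The same expression vanishes for $\tilde h$. Therefore
\begin{equation}\label{eq:step}
|e^{-\tilde\nu\tau}\varphi(\tilde\dn(\tau)y)-\varphi(y)|\le C\epsilon e^{\nu s},\qquad y\in\dn(s)S,\quad|\tau|\le c_1/\Lambda(s).
\end{equation}

\textit{Step 3: the upper bound.} Let $|x|=R=e^\ell$, and write $x=\tilde\dn(t)z$ with $z\in S$. For $\tau$ between $0$ and $t$, put $y_\tau=\tilde\dn(\tau)z$ and $\ell_\tau=\ln|y_\tau|$. Choose $s_\tau$ with $y_\tau\in\dn(s_\tau)S$, taking $s_0=0$. By \eqref{eq:rate}, the numbers $|t|$, $|\ell_\tau|$ and $|s_\tau|$ are at most $C(1+|\ell|)$.

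The function $\omega(\ell)=\ln W(e^\ell)$ is Lipschitz and is linear on each half-line. It satisfies $\mu s\le\omega(rs)$ for all $s\in\R$, $r\in[\alpha,\beta]$ and $\mu\in[\nu_--\Delta,\nu_++\Delta]$. Hence \eqref{eq:rate} gives, up to additive errors of at most $C\ln(2+|\ell|)$,
\[
\nu s_\tau+\Delta|s_\tau|\le\omega(\ell_\tau),\qquad\tilde\nu(t-\tau)\le\omega(\ell-\ell_\tau),\qquad\omega(\ell_\tau)+\omega(\ell-\ell_\tau)\le\omega(\ell).
\]
The last relation holds because, up to such errors, $\ell_\tau$ and $\ell-\ell_\tau$ equal numbers $r\tau$ and $r'(t-\tau)$ of the same sign. Thus, for some $C$ and $\gamma_1$,
\begin{equation}\label{eq:H}
e^{\tilde\nu(t-\tau)}e^{\nu s_\tau}\Lambda(s_\tau)\le H:=CW(R)(2+|\ell|)^{\gamma_1}.
\end{equation}

Move from $\tau_0=0$ to $t$ by steps of length $|\tau_{k+1}-\tau_k|=c_1/\Lambda(s_{\tau_k})$, shortening the last step if necessary. There are finitely many steps, since $s_\tau$ is bounded. Also $\sum_k1/\Lambda(s_{\tau_k})\le1+|t|/c_1$. Sum the increments of $e^{\tilde\nu(t-\tau)}\varphi(y_\tau)$ using \eqref{eq:step} and \eqref{eq:H}:
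\[
|\varphi(x)|\le e^{\tilde\nu t}|\varphi(z)|+C\epsilon\sum_ke^{\tilde\nu(t-\tau_k)}e^{\nu s_{\tau_k}}\le\epsilon H+C\epsilon H\Big(1+\frac{|t|}{c_1}\Big).
\]
This is the upper bound with $\gamma=\gamma_1+1$.

\textit{Step 4: the lower bound.} Fix $R$, and take $\mu,r$ attaining the maximum in $W(R)$. Let $G=\diag(r_1,\dots,r_n)$ with $r_1=\alpha$ and $r_2=\dots=r_n=\beta$. Choose $(i,j,\nu)$ to be $(1,2,\nu_+)$ or $(2,1,\nu_-)$ so that $\mu=\nu+r_j-r_i$. Let $e$ be a coordinate unit vector with $Ge=re$.

Let $h\neq0$ be smooth and homogeneous with parameters $(G,\nu)$. We choose its restriction to $S$ to be supported within distance $\zeta$ of $e$, in the set where all coordinates are nonzero. Put $P_\eta=I+\eta e_ie_j^\top$. The function $h\circ P_\eta$ is homogeneous with parameters $(P_\eta^{-1}GP_\eta,\nu)$. These belong to $\Xi$ for small $\eta$, since $\|G\|=\beta<L$. As $\eta\to0$,
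\[
\frac{h\circ P_\eta-h}{\eta}\to f:=x_j\frac{\partial h}{\partial x_i}
\]
uniformly on compact subsets of $\R^n_{\zero}$. Hence $\sup_{|x|=R}|f|\le\Gamma(R)\|f\|_{\infty,\Omega}$.

The function $f$ is homogeneous with parameters $(G,\mu)$. To see that $f\ne0$, take the line parallel to $e_i$ through a point where $h\ne0$. On this line $x_j$ is a nonzero constant, and $h$ vanishes where $x_i=0$. So $f$ is nonzero somewhere on the line.

Let $z$ maximize $|f|$ on $S$, and normalize $h$ so that $|f(z)|=1$. By homogeneity, $\|f\|_{\infty,\Omega}\le C$, with $C$ independent of $\zeta$ and $R$. If $|\dn(s)z|=R$, then $e^{\mu s}\le C\Gamma(R)$. As $\zeta\to0$ we have $z\to e$ and $e^s\to R^{1/r}$. Therefore $W(R)\le C\Gamma(R)$.
\end{proof}

If $h$ and $\tilde h$ have the same parameters, their difference is homogeneous. By \eqref{eq:rate}, the upper bound then holds with $\Delta$ replaced by zero in the formula for $W$. \textit{Not knowing the dilation thus costs a shift of the degree by the spread of the weights.} Step 4 explains the shift: an infinitesimal shear of a function of degree $\nu$ has degree $\nu\pm\Delta$.

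\subsection{Homogenization of ANN with unknown parameters}

\begin{corollary}\label{cor:minimax}
Let $h\in C(\R^n_{\zero},\R)$ be homogeneous with unknown parameters in $\Xi$. Let the data be a function $g$ with $\|g-h\|_{\infty,\Omega}\le\epsilon$, where $\epsilon>0$. Then there are homogeneous ANNs $\tilde h$ with parameters in $\Xi$ and $\|g-\tilde h\|_{\infty,\Omega}\le2\epsilon$, and each of them satisfies
\[
|h(x)-\tilde h(x)|\le3\epsilon\,\Gamma(|x|),\qquad\forall x\in\R^n_{\zero}.
\]
Every method of reconstructing $h$ from such data has worst-case uniform error at least $\epsilon\Gamma(R)$ on the sphere $|x|=R$.
\end{corollary}

\begin{proof}
Existence follows from Theorem \ref{thm:uat}, and the estimate from $\|h-\tilde h\|_{\infty,\Omega}\le3\epsilon$. For the last claim, take a pair $h_1,h_2$ that nearly attains $\Gamma(R)$, scaled so that $\|h_1-h_2\|_{\infty,\Omega}=2\epsilon$. The data $(h_1+h_2)/2$ are consistent with both functions. For one of them, the reconstruction error is at least half of their distance on the sphere.
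\end{proof}

A trained ANN can also be homogenized without retraining. Consider the compact convex set
\[
\Xi_0=\{(G,\nu):\ \|G\|\le L,\ \ 2\alpha I\preceq G+G^\top\preceq2\beta I,\ \ \nu_-\le\nu\le\nu_+\}\subset\Xi .
\]
For $\theta=(G,\nu)\in\Xi_0$, let $H_\theta g$ be the function \eqref{eq:hann} with the canonical homogeneous norm. It depends only on the values of $g$ on $S$, and
\begin{equation}\label{eq:Hbound}
\|H_\theta g\|_{\infty,\Omega}\le C\|g\|_{\infty,S}.
\end{equation}
The identification cost of \cite[Section 4.2]{Pol23} is the mean square residual of Euler's identity integrated over boxes. We use the following version of it:
\[
J(g;\theta)=\int\Big(\int_{\partial Q}g(x)\,\mathbf n^\top Gx\,dS-(\trace G+\nu)\int_Qg(x)\,dx\Big)^2dQ .
\]
Here $Q$ runs over all closed coordinate boxes in $\Omega$, $dQ$ is Lebesgue measure on pairs of opposite corners, and $\mathbf n$ is the outer normal. The function $J(g;\cdot)$ is a nonnegative quadratic form.

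\begin{corollary}\label{cor:upgrade}
Let $h\in C(\R^n_{\zero},\R)$ be homogeneous with unknown parameters in $\Xi_0$, and let a conventional ANN $g$ satisfy $\|g-h\|_{\infty,\Omega}\le\epsilon$. Then
\[
|h(x)-H_{\tilde\theta}g(x)|\le C\epsilon\,\Gamma(|x|),\qquad\forall x\in\R^n_{\zero},
\]
in each of the following cases:
\begin{itemize}
\item[1)] $\tilde\theta$ is any minimizer of $\|g-H_\theta g\|_{\infty,\Omega}$ over $\Xi_0$; here $C$ depends only on $\delta$ and $\Xi_0$;
\item[2)] $h$ is locally Lipschitz and $\tilde\theta$ is any minimizer of $J(g;\theta)$ over $\Xi_0$; here $C$ depends also on $h$, but not on $g$ or $\epsilon$.
\end{itemize}
\end{corollary}

\begin{proof}
It suffices to show that $\|h-H_{\tilde\theta}g\|_{\infty,\Omega}\le C\epsilon$. Let $\theta^*\in\Xi_0$ be parameters of $h$.

1) Since $H_{\theta^*}h=h$, the bound \eqref{eq:Hbound} gives $\|g-H_{\theta^*}g\|_{\infty,\Omega}\le C\epsilon$. The minimizer satisfies the same bound, and the triangle inequality finishes the argument.

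2) By the divergence theorem, the expression squared in $J(h;\theta)$ equals $\int_Q(Dh\,Gx-\nu h)\,dx$. This is continuous in $Q$, and it vanishes for all $Q$ exactly when the integrand vanishes almost everywhere in $\Omega$. Hence $J(h;\theta)^{1/2}$ and $\operatorname{ess\,sup}_\Omega|Dh\,Gx-\nu h|$ are seminorms of $\theta\in\R^{n\times n}\times\R$ with the same kernel. They are therefore equivalent, and both vanish at $\theta^*$.

On $\Xi_0$ we have $|J(g;\theta)^{1/2}-J(h;\theta)^{1/2}|\le C\epsilon$. Minimality gives $J(h;\tilde\theta)^{1/2}\le2C\epsilon$. Thus $|Dh\,\tilde Gx-\tilde\nu h|\le C\epsilon$ almost everywhere in $\Omega$. The arc of a $\tilde\dn$-orbit from $S$ to a point of $\Omega$ stays in $\Omega$ and has bounded duration. Integrate the derivative of $e^{-\tilde\nu s}h(\tilde\dn(s)z)$ for almost every $z\in S$. By continuity, $\|h-H_{\tilde\theta}h\|_{\infty,\Omega}\le C\epsilon$. It remains to apply \eqref{eq:Hbound} to $g-h$.
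\end{proof}

In case 2) the optimization problem is convex. Its minimizers need not be unique or close to $\theta^*$, and no regularization is required.

\subsection{Learning from noisy samples}
Let $k>0$, and let $\mathcal H^k$ consist of all $H_\theta\phi$ with $\theta\in\Xi_0$ and $\phi$ in the unit ball of the H\"older space $C^k(S)$. We observe
\[
y_i=h(x_i)+\eta_i,\qquad i=1,\dots,N,
\]
where the $x_i$ are uniform on $\Omega$, the $\eta_i$ are standard normal, and all are independent.

\begin{corollary}\label{cor:stat}
For each $N$ there is a finite set of homogeneous ANNs, independent of $h$ and of the data, over which the least-squares estimator $\hat h$ satisfies
\[
\sup_{h\in\mathcal H^k}\mathbb E\,\|\hat h-h\|_{2,K}^2\le C_K\,N^{-\frac{2k}{2k+n-1}}
\]
for every compact $K\subset\R^n_{\zero}$, with $C_K$ independent of $N$.
\end{corollary}

\begin{proof}
Put $\epsilon=N^{-k/(2k+n-1)}$. In the uniform norm, the unit ball of $C^k(S)$ has an $\epsilon$-net with at most $\exp(C\epsilon^{-(n-1)/k})$ elements \cite{KT}. Replace each element by a conventional ANN within distance $\epsilon$ on $S$ \cite{Leshno}.

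By the implicit function theorem, the canonical norm is smooth in $(x,G)$. Hence $\|H_\theta\phi-H_{\theta'}\phi\|_{\infty,\Omega}\le C|\theta-\theta'|^{\min(k,1)}$ for $\phi$ in the ball. Homogenize the chosen ANNs with all $\theta$ from an $\epsilon^{1/\min(k,1)}$-net of $\Xi_0$ of size polynomial in $1/\epsilon$. The resulting set $\mathcal F$ is uniformly bounded on $\Omega$ and approximates each $h\in\mathcal H^k$ there within $C\epsilon$. Also $\ln|\mathcal F|\le C\epsilon^{-(n-1)/k}$.

For a bounded target and a uniformly bounded finite class, least squares satisfies \cite[Lemma 4]{SH}
\[
\mathbb E\|\hat h-h\|_{2,\Omega}^2\le C\Big(\min_{f\in\mathcal F}\|f-h\|_{2,\Omega}^2+\frac{1+\ln|\mathcal F|}{N}\Big).
\]
The right-hand side is at most $C\epsilon^2$. Apply Theorem \ref{thm:hom} with $p=2$ to each realization of $\hat h$.
\end{proof}

This is Stone's optimal rate for regression in $n-1$ variables \cite{Stone}. It cannot be improved even for $K=\overline\Omega$ with known $G=\alpha I$ and $\nu$, since the problem is then regression on $S$.

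\section{Examples}

\subsection{Example 1: Pattern recognition with unknown scaling}
Let the true label and a trained classifier take values in the set of coordinate unit vectors of $\R^m$. Suppose that each is invariant under its own dilation from $\Xi$. Such functions are in general discontinuous, and their $L^1$ distance is proportional to the volume of the misclassified set.

Let the training density be bounded below on $\Omega$ by a positive constant. Let the test density be bounded and supported in a compact $K\subset\R^n_{\zero}$. Theorem \ref{thm:main} with $p=1$ gives
\[
\mathbb P_{\rm test}(\text{error})\le C\,\mathbb P_{\rm train}(\text{error}),
\]
even when the two distributions have disjoint supports. The constant is independent of the labels and of the classifier.

\subsection{Example 2: Identification of a homogeneous system}
The right-hand side of the rigid body equation $\dot\omega=J^{-1}(\tau-\omega\times J\omega)$, studied in \cite{Pol23}, has degree $2$ for the weights $1$ on $\omega$ and $2$ on $\tau$. Suppose we know only that the degree is $2$, that the eigenvalues of the generator have real parts in $[1,2]$, and that $\|G\|\le L$. Then $\Delta=1$, and Corollary \ref{cor:minimax} applies to each component.

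Up to logarithmic factors, the error is $O(\epsilon|x|^3)$ at infinity and $O(\epsilon|x|^{1/2})$ at zero, where $x=(\omega,\tau)$. With a known dilation the orders are $\epsilon|x|^2$ and $\epsilon|x|$. By Theorem \ref{thm:sharp}, no method can avoid this loss uniformly over the class.

\subsection{Example 3: Global stability from local data}
Consider continuous vector fields on $\R^n$ with forward unique solutions that satisfy $f(\dn(s)x)=e^{\nu s}\dn(s)f(x)$ for some $(G,\nu)\in\Xi$. Let a learned model $\tilde f$ from this class be globally asymptotically stable. \textit{Then there is $\epsilon_0>0$ such that every $f$ from the class with $\|f-\tilde f\|_{\infty,\Omega}<\epsilon_0$ is globally asymptotically stable, whatever its dilation and degree.}

Indeed, Kurzweil's converse theorem \cite{Kurzweil} gives a smooth, proper, positive definite $V$ with $DV\tilde f<0$ on $\R^n_{\zero}$. The compact set $K=\{V=1\}$ need not lie in $\Omega$. Nevertheless, Theorem \ref{thm:main} gives $\|f-\tilde f\|_{\infty,K}\le C\epsilon_0$, so $DVf<0$ on $K$ for small $\epsilon_0$. For positive times, the flow of $f$ then maps $\{V\le1\}$ into its interior. A homogeneous field with such a compact set is globally asymptotically stable \cite[Theorem 6.1]{BB}.

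\section{Conclusion}
Extrapolation by symmetry does not require the symmetry to be identified. Within an analytic family with a compact parameter set, a symmetric model that fits a symmetric target on an open set meeting all orbits has a proportional error on every compact subset of the domain. For linear dilations, the growth of this error is determined up to a logarithmic factor, and homogeneous ANNs attain it.

The constants obtained here are not explicit, because the proof uses Noetherianity and compactness. Their dependence on the dimension and on the thickness of the shell remains open, as does the exact power of the logarithm in Theorem \ref{thm:sharp}.

\end{document}
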